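\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\aP}{\widehat a_{\rm P}}
\newcommand{\aD}{\widehat a_{\rm D}}
\allowdisplaybreaks

\title{A Statistical--Computational Gap for Pooling\\ in Multitask Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression tasks can share a dense coefficient vector even though every task
departs from it on a few predictors. We determine how accurately this vector
can be estimated when the tasks are small and their predictor covariances are
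unknown and unequal. With $p$ predictors, $T$ tasks, and $n$ observations and
$k$ well-spread exceptions per task, pairwise fusion has squared error of order
$p/(nT)+k\log(pT)/n$. We construct an estimator that replaces the second term
by its square, and we prove a matching minimax lower bound. This estimator
takes exponential time. When $p$ is polynomially larger than $n^2$, and over a
polynomial range of $T$, any improvement in order on pairwise fusion would solve
a testing problem on which we prove that all low-degree polynomials fail. In
the same range, a polynomial-time estimator attains the pooled rate $p/(nT)$ if
the covariances are equal or known.
\end{abstract}

\section{INTRODUCTION}

A main reason to combine regression tasks is to learn what they have in common.
If all tasks have the same coefficients, pooling gives an error determined by
the total sample size, however small each task is. We ask how much of this gain
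survives when each task has a few exceptional coefficients.

We use the predictor-specific sharing model of \citet{li2026}. Each predictor
has a most common coefficient, and these values form the \emph{shared vector}.
Li and Li estimate the coefficient matrix by penalizing all pairwise differences
across tasks. They also bound the error for the shared vector when most tasks
have no exceptions, and they observe that the task covariances need not be
similar. That bound has no matching lower bound, and it requires each task to
have more observations than there are exceptions in all tasks together. We let
every task have exceptions, and we only need enough observations in a task to
estimate its own exceptions.

Suppose there are $p$ predictors and $T$ tasks, each with $n$ observations, unit
noise level, and at most $k$ exceptions. Suppose also that the exceptions are
spread over the predictors, and put $L=\log(epT)$. In a high-dimensional range
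specified in Remark~\ref{rem:three}, the squared error for the shared vector has
three different orders.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Task covariances & Estimator & Worst-case squared error\\
\midrule
Equal or known & Best possible (polynomial time) & $p/(nT)$\\
Unknown and unequal & Best possible & $p/(nT)+(kL/n)^2$\\
Unknown and unequal & Pairwise fusion & $p/(nT)+kL/n$\\
\bottomrule
\end{tabular}
\end{center}
Each line is sharp up to constants. We also prove a low-degree lower bound that
matches the third line. Thus pairwise fusion misses the minimax rate by a
polynomial factor, yet there is strong evidence that no efficient method does
better.

The second line may be unexpected. Debiasing one coefficient of a sparse
regression leaves a squared bias of order $(kL/n)^2$, and summing over
coordinates gives $p(kL/n)^2$. We show that the factor $p$ can be removed. The
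whole dense vector can be estimated with the bias of a single coordinate. To do
so one must debias in the direction in which the bias accumulates, and finding
that direction is the computational difficulty.

\paragraph{Sparse heterogeneity.}
Shared vectors with sparse departures were studied by
\citet{gross2016,asiaee2018,xu2021}, and predictor-wise fusion by
\citet{tang2016}. The closest result is that of \citet{huang2023}. For evenly
spread exceptions, their median of task-wise least-squares fits estimates the
shared vector at rate $p/(nT)+k^2/(np)$, up to logarithms, provided
$n\gtrsim p\log p$. We show that this rate does not extend to small tasks.
\citet{tian2026} prove a different limitation of penalized methods, caused by
entirely contaminated tasks.

\paragraph{Covariate shift and debiasing.}
Unequal covariances can amplify the bias of pooled regression \citep{li2022}.
The fused estimator of \citet{he2024} is designed for this problem. For
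departures of $\ell_1$ size $h$ from a sparse vector, its bound for the average
coefficient contains $h\sqrt{\log(p)/n}$. Our corresponding term is the square of
this one. We combine the weights of \citet{javanmard2014}, an optimal-recovery
duality \citep{donoho1994}, and a polyhedral estimate \citep{juditsky2020}.
Earlier work averages debiased estimates coordinate by coordinate and then relies
on sparsity of the shared vector \citep{lee2017,cai2022}.

\paragraph{Lower bounds.}
\citet{cai2017} showed that an unknown covariance costs $k\log(p)/n$ for one
coefficient in one task. Our first construction extends theirs by hiding a dense
direction common to all tasks. For computation we use the low-degree framework
\citep{hopkins2018,kunisky2019} in its conditional form \citep{bandeira2022}.
\citet{xie2026} find low-degree barriers for testing a given linear functional in
one moderately sparse regression. In our problem any given functional can be
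debiased efficiently, and the barrier is present even for $k=1$.

Section~\ref{sec:model} defines the model and estimators.
Section~\ref{sec:minimax} gives the minimax rates, and Section~\ref{sec:comp}
treats computation. All proofs are in the appendices.

\section{MODEL AND METHODS}\label{sec:model}

\subsection{Multitask Regression}

Task $t=1,\ldots,T$ supplies $X_t\in\R^{n\times p}$ and
$y_t=X_t\beta_t^*+e_t$. Let $B^*=[\beta_1^*,\ldots,\beta_T^*]$. A bar denotes an
average over tasks, as in $\bar\beta^*=T^{-1}\sum_t\beta_t^*$.

\begin{assumption}[Gaussian design and noise]\label{ass}
All design rows and errors are independent. Rows of $X_t$ have law
$N(0,\Sigma_t)$ with $c_0I\preceq\Sigma_t\preceq C_0I$, where
$0<c_0\le1/10$ and $C_0\ge10$ are fixed. Entries of $e_t$ have law
$N(0,\sigma_t^2)$ with $\sigma_t\le\sigma$.
\end{assumption}

The covariances are unknown unless we say otherwise. Constants, including those
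in $\lesssim$, may depend on $c_0$, $C_0$, the tuning constant $C_\lambda$, and
the exponent $\gamma$ when it appears. In hypotheses, $C$ is sufficiently large.

\subsection{The Shared Vector}

For integers $k\ge1$ and $1\le q\le T/8$, let $\Theta(k,q)$ consist of the matrices
\[
 B^*=a^*\mathbf1_T^\top+\Delta^*
\]
for which $\Delta^*=[\delta_1^*,\ldots,\delta_T^*]$ has at most $k$ nonzero
entries per column and at most $q$ per row. So a task has at most $k$ exceptions
and a predictor has at most $q$. The shared vector $a^*$ is the row-wise mode of
$B^*$. It may be dense, and the exceptions may have any size. An \emph{instance}
is a matrix in $\Theta(k,q)$ together with covariances and noise levels obeying
Assumption~\ref{ass}. Our sample-size conditions are
\begin{equation}\label{eq:size}
 n\ge CkL,\qquad nT\ge Cp,\qquad\text{where }L=\log(epT).
\end{equation}

\subsection{Estimators}

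\paragraph{Pairwise fusion.}
Following \citet{li2026}, let $\widehat B_{\rm P}$ minimize
\begin{equation}\label{eq:fusion}
 \frac1{2nT}\sum_t\|y_t-X_t\beta_t\|_2^2+\lambda\mathcal J(B),\qquad
 \mathcal J(B)=\sum_{t<u}\|\beta_t-\beta_u\|_1,\qquad
 \lambda=\frac{C_\lambda\sigma}{T^2}\sqrt{\frac Ln},
\end{equation}
where $C_\lambda$ is a large constant. Let $\aP$ be the row-wise median of
$\widehat B_{\rm P}$.

\paragraph{Debiasing in all directions.}
For a unit vector $v$, choose $w_1,\ldots,w_T\in\R^n$ to minimize
$\sum_t\|w_t\|_2^2$ subject to
\begin{equation}\label{eq:weights}
 \frac1{nT}\sum_tX_t^\top w_t=v,\qquad
 \max_t\Bigl\|\frac1nX_t^\top w_t-v\Bigr\|_\infty\le2K\sqrt{\frac Ln}.
\end{equation}
Here $K$ is the constant in Lemma~\ref{lem:design}, and the weights are zero if
the constraints are infeasible. The first constraint makes the bias independent
of the dense shared vector. The second limits the effect of the departures. Put
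$\ell(v)=(nT)^{-1}\sum_tw_t^\top y_t$. For a $1/2$-net $\mathcal N$ of the unit
sphere with at most $5^p$ points, define
\begin{equation}\label{eq:poly}
 \widehat b\in\arg\min_{b\in\R^p}\max_{v\in\mathcal N}|\ell(v)-v^\top b|.
\end{equation}

\paragraph{Debiased fusion.}
Split each task into three parts of size $\lfloor n/3\rfloor$.
\begin{enumerate}
\item Compute $\aP$ from the first parts.
\item On the second part of task $t$, let $\widehat\delta_t$ be the Lasso fit of
$y_t-X_t\aP$ on $X_t$ with penalty level $T^2\lambda$. Form $\widetilde\Delta$ by
keeping the $q$ entries of largest magnitude in each row of
$\widehat\Delta=[\widehat\delta_1,\ldots,\widehat\delta_T]$.
\item On the third parts, compute $\widehat b$ from the residuals
$\widetilde y_t=y_t-X_t(\aP+\widetilde\delta_t)$. Return $\aD=\aP+\widehat b$.
\end{enumerate}
Only the search over $\mathcal N$ takes more than polynomial time.

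\section{MINIMAX-OPTIMAL POOLING}\label{sec:minimax}

\subsection{Upper Bounds}

The first result concerns \eqref{eq:poly} alone. It requires no exact sharing
and no lower bound on the size of a task.

\begin{theorem}[Approximate sharing]\label{thm:approx}
Suppose Assumption~\ref{ass} holds and $nT\ge Cp$. For every $B^*$, with
probability at least $0.99$,
\[
 \|\widehat b-\bar\beta^*\|_2^2\lesssim\frac{\sigma^2p}{nT}
 +\frac Ln\Bigl(\frac1T\sum_t\|\beta_t^*-\bar\beta^*\|_1\Bigr)^2.
\]
\end{theorem}

The first two steps of debiased fusion reduce exceptions of arbitrary size to
departures with small $\ell_1$ norm. This gives the main upper bound.

\begin{theorem}[Debiased fusion]\label{thm:upper}
Suppose \eqref{eq:size} holds. For every instance, each of the following holds
with probability at least $0.99$.

\emph{(i) Unknown covariances.} Debiased fusion satisfies
\begin{equation}\label{eq:rate}
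 \|\aD-a^*\|_2^2\lesssim\sigma^2\Bigl\{\frac p{nT}+\frac qT\,\frac{kL}n
 +\Bigl(\frac{kL}n\Bigr)^2\Bigr\}.
\end{equation}

\emph{(ii) Equal or known covariances.} If the $\Sigma_t$ are equal, replace
$\widehat b$ by the pooled least-squares fit to the residuals. If they are known,
replace it by the average of $\Sigma_t^{-1}x_{ti}\widetilde y_{ti}$ over the
third-part observations. The estimator then runs in polynomial time, and
\eqref{eq:rate} holds without its last term.
\end{theorem}

\begin{remark}[The three terms]
The first term is the error of pooling when there are no exceptions. The second
arises because undetected exceptions shift the average of their own predictor.
It is no larger than the first when $qkL\le p$. The third arises because
undetected exceptions also affect other predictors, through correlations that
change from task to task.
\end{remark}

\subsection{Matching Minimax Lower Bounds}

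For lower bounds we need room to place $k$ exceptions in each task at random:
\begin{equation}\label{eq:room}
 p\ge C,\qquad q\ge C(kT/p+\log p).
\end{equation}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Fix $\gamma\in(0,1/2)$ and suppose \eqref{eq:size} and \eqref{eq:room} hold.
For every estimator $\widehat a$ there is an instance on which the following
holds with probability at least $1/3$.

\emph{(i)} If $T\le p^{2-\gamma}/k^2$, then
\[
 \|\widehat a-a^*\|_2^2\gtrsim\sigma^2\Bigl\{\frac p{nT}
 +\Bigl(\frac{kL}n\Bigr)^2\Bigr\}.
\]

\emph{(ii)} If $T\le p^{1/\gamma}$, $n\le p^{1-\gamma}$ and $k\ge C\log p$, then
\[
 \|\widehat a-a^*\|_2^2\gtrsim\sigma^2\Bigl\{\frac p{nT}
 +\frac1{\log^4p}\Bigl(\frac qT\,\frac kn+\frac{k^2}{n^2}\Bigr)\Bigr\}.
\]
\end{theorem}

\begin{remark}[Sharpness]
Part (i) matches \eqref{eq:rate} up to constants if $qkL\le p$ or
$q/T\le kL/n$. Part (ii) matches all three terms up to logarithms, for any
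polynomial number of tasks.
\end{remark}

\section{THE COMPUTATIONAL COST OF POOLING}\label{sec:comp}

\subsection{The Rate of Pairwise Fusion}

\begin{theorem}[Pairwise fusion]\label{thm:fusion}
Suppose \eqref{eq:size} holds. For every instance, with probability at least $0.99$,
\[
 \|\aP-a^*\|_2^2\lesssim\sigma^2\Bigl\{\frac p{nT}+\frac{kL}n\Bigr\}.
\]
If also \eqref{eq:room} holds and $TkL\ge Cp$, there is an instance on which
$\|\aP-a^*\|_2^2\gtrsim\sigma^2kL/n$ with probability at least $1/2$. This lower
bound also holds for every larger $\lambda$.
\end{theorem}

\subsection{A Matching Low-Degree Lower Bound}

The next theorem gives evidence that the term $kL/n$ is not particular to
pairwise fusion.

\begin{theorem}[Low-degree barrier]\label{thm:lowdeg}
Fix $\gamma\in(0,1/2)$. Suppose \eqref{eq:size} and \eqref{eq:room} hold, and
\begin{equation}\label{eq:window}
 n\le p^{1/2-\gamma},\qquad T\le p^{3/2-\gamma}/(nk).
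\end{equation}
There are two priors, each giving mass at least $1-1/p$ to the set of instances,
such that $a^*=0$ under the first and $\|a^*\|_2^2\ge c\sigma^2kL/n$ under the
second. Let $\mathbb Q$ and $\mathbb P$ be the respective laws of the data. There
is an event $\mathcal E$ with $\mathbb P(\mathcal E)=\mathbb Q(\mathcal E)\ge1-1/p$
such that every polynomial $f$ in the data of degree at most $p^\gamma$ obeys
\[
 \bigl|\E_{\mathbb P}(f\mid\mathcal E)-\E_{\mathbb Q}(f\mid\mathcal E)\bigr|
 \lesssim p^{-\gamma/8}\operatorname{Var}_{\mathbb Q}(f\mid\mathcal E)^{1/2}.
\]
\end{theorem}

\begin{remark}[Meaning of the barrier]
An estimator with squared error below $c\sigma^2kL/(4n)$ would distinguish
$\mathbb P$ from $\mathbb Q$ by its norm. The theorem shows that polynomials fail
to do so even when their degree is a power of $p$. Such a result is standard
evidence against all polynomial-time tests \citep{kunisky2019}. That last step is
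a conjecture, and we do not prove it.
\end{remark}

\begin{remark}[Three rates]\label{rem:three}
Assume \eqref{eq:size}, \eqref{eq:room}, \eqref{eq:window} and $qkL\le p$.
Theorems~\ref{thm:upper}, \ref{thm:lower}(i) and~\ref{thm:fusion} then give the
table in the introduction, since the lower bound $p/(nT)$ is proved with
$\Sigma_t=I$. In this range, additional tasks stop helping pairwise fusion at
$T\asymp p/(kL)$. They help the optimal estimator until $T\asymp pn/(kL)^2$.

For example, take one exception per task, $p=n^{10}$, $T=n^{13}$,
$q\asymp T/p$ and $\sigma=1$. The optimal squared error has order $n^{-4}$ with
equal covariances and $n^{-2}\log^2n$ with unknown unequal covariances. Pairwise
fusion and the low-degree barrier are both at $n^{-1}\log n$.
\end{remark}

\section{DISCUSSION}

Unequal covariances do not change the Frobenius rate of \citet{li2026}, but they
change the rate for the shared vector. Exceptions too small to detect can be
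correlated with one common direction, so that their effects add up across tasks.
A search over directions reduces the resulting squared error from $kL/n$ to
$(kL/n)^2$. Our lower bounds indicate that neither the search nor the remaining
term can be avoided.

The results assume Gaussian designs and equal task sizes, and debiased fusion
uses $\sigma$ and $q$. We have not studied sparse shared vectors. The logarithmic
factors for very large $T$ remain open, as does the best polynomial-time rate for
small tasks outside \eqref{eq:window}.

\appendix

\section{PROOFS OF THE UPPER BOUNDS}

Each event in this appendix fails with a probability that can be made an
arbitrarily small constant by enlarging the other constants. We intersect a
bounded number of them. Sample splitting changes only constants, so we write $n$
for the size of a part. Put
\[
 \omega=\sqrt{L/n},\qquad \varrho^2=p/(nT)+k\omega^2.
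\]
By \eqref{eq:size}, $\varrho$ is as small as we need. For $H=[h_1,\ldots,h_T]$ define
\[
 F(H)^2=\frac1{nT}\sum_t\|X_th_t\|_2^2,\qquad
 A(H)=\frac1T\sum_t\|h_t\|_2,\qquad
 V(H)=\frac1T\sum_t\|h_t-\bar h\|_1.
\]
Then $\|\bar h\|_2\le A(H)$. Since $T(h_t-\bar h)=\sum_u(h_t-h_u)$, we have
$\mathcal J(H)\ge T^2V(H)/2$, as in \citet{li2026}. For any vectors $z_t$,
\begin{equation}\label{eq:holder}
 \Bigl|\frac1T\sum_tz_t^\top h_t\Bigr|
 \le\|\bar z\|_2\|\bar h\|_2+\max_t\|z_t\|_\infty V(H).
\end{equation}

\subsection{A Design Bound for Small Tasks}

\begin{lemma}\label{lem:design}
If $nT\ge Cp$, there is a constant $K$ such that, with probability at least $0.999$,
\[
 A(H)\le K\{F(H)+\omega V(H)\}\qquad\text{for all }H.
\]
\end{lemma}

\begin{proof}
Consider the norm $N(H)=\sqrt{p/(nT)}\,\|\bar h\|_2+\omega V(H)$, and let
\[
 S=\sup_{N(H)\le1}\Bigl|\frac1{nT}\sum_{t,i}
 \bigl(|x_{ti}^\top h_t|-\E|x_{ti}^\top h_t|\bigr)\Bigr|.
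\]
Put $z_t=n^{-1}\sum_ix_{ti}\sim N(0,\Sigma_t/n)$. Symmetrization, the contraction
inequality, symmetry of the rows, and \eqref{eq:holder} give
\[
 \E S\le4\sqrt{nT/p}\;\E\|\bar z\|_2+4\omega^{-1}\E\max_t\|z_t\|_\infty\lesssim1.
\]
By Markov's inequality, $S\lesssim1$ with the required probability. On this event,
\[
 F(H)\ge\frac1{nT}\sum_{t,i}|x_{ti}^\top h_t|
 \ge\sqrt{2c_0/\pi}\,A(H)-C'\sqrt{p/(nT)}\,A(H)-C'\omega V(H).
\]
The middle term is absorbed because $nT\ge Cp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Work on the event of Lemma~\ref{lem:design} and fix a unit vector $v$. The linear
functional $H\mapsto v^\top\bar h$ is dominated by the sum of seminorms
$KF+K\omega V$. By the Hahn--Banach theorem there are $w_t$ and $z_t$ with
$\sum_t\|w_t\|_2^2\le K^2nT$ and $\|z_t\|_\infty\le K\omega$ such that
\[
 v^\top\bar h=\frac1{nT}\sum_tw_t^\top X_th_t+\frac1T\sum_tz_t^\top(h_t-\bar h)
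 \qquad\text{for all }H.
\]
Comparing coefficients gives $v=X_t^\top w_t/n+z_t-\bar z$. Hence
\eqref{eq:weights} is feasible, and its minimizer also satisfies
$\sum_t\|w_t\|_2^2\le K^2nT$. For that minimizer, the first constraint gives
\[
 \ell(v)-v^\top\bar\beta^*
 =\frac1T\sum_t\Bigl(\frac{X_t^\top w_t}n-v\Bigr)^{\!\top}(\beta_t^*-\bar\beta^*)
 +\frac1{nT}\sum_tw_t^\top e_t.
\]
The first term has magnitude at most $2K\omega V(B^*)$. Given the designs, the
second is centered Gaussian with variance at most $K^2\sigma^2/(nT)$. A union
bound over $\mathcal N$ and the definition of $\widehat b$ yield
\[
 \|\widehat b-\bar\beta^*\|_2
 \le4\max_{v\in\mathcal N}|\ell(v)-v^\top\bar\beta^*|
 \lesssim\sigma\sqrt{p/(nT)}+\omega V(B^*).
\]
This proves the theorem.\qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:fusion}}\label{sec:pf}

Let $H=\widehat B_{\rm P}-B^*$, $g_t=h_t-\bar h$, and $z_t=X_t^\top e_t/n$.
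Since $n\ge CL$, we may assume $\|e_t\|_2^2\le2n\sigma^2$ for all $t$. Given the
errors, the $z_t$ are independent centered Gaussian vectors with covariance at
most $2C_0\sigma^2I/n$. We may therefore assume
$\|\bar z\|_2\lesssim\sigma\sqrt{p/(nT)}$ and $\max_t\|z_t\|_\infty\lesssim\sigma\omega$.

A pair with unequal true coefficients contains an exception. The total
contribution of these pairs to $\mathcal J(H)$ is at most
\[
 \sum_{(j,t):\,\Delta^*_{jt}\ne0}\ \sum_u(|g_{jt}|+|g_{ju}|)
 \le T\sqrt k\sum_t\|g_t\|_2+qTV(H)\le2T^2\sqrt k\,A(H)+\frac{T^2}8V(H).
\]
The triangle inequality now gives
$\mathcal J(B^*+H)-\mathcal J(B^*)\ge T^2\{V(H)/4-4\sqrt k\,A(H)\}$.
Compare the objective at $\widehat B_{\rm P}$ and $B^*$, and apply
\eqref{eq:holder}. For large $C_\lambda$ this yields
\begin{equation}\label{eq:basic}
 F(H)^2+\sigma\omega V(H)\lesssim\sigma\varrho A(H).
\end{equation}
By Lemma~\ref{lem:design}, $A(H)\lesssim\sqrt{\sigma\varrho A(H)}+\varrho A(H)$.
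Hence $A(H)\lesssim\sigma\varrho$.

For each $j$, at least $T/2-q\ge T/3$ tasks have true coefficient $a_j^*$ and
satisfy $|h_{jt}|\ge|\widehat a_{{\rm P},j}-a_j^*|$. Thus
$|\widehat a_{{\rm P},j}-a_j^*|\le3T^{-1}\sum_t|h_{jt}|$, and Minkowski's
inequality gives $\|\aP-a^*\|_2\le3A(H)\lesssim\sigma\varrho$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: Remove the large exceptions.}
Condition on the first parts, with $\|\aP-a^*\|_2\lesssim\sigma\varrho$. On the
second parts we may assume that, for all $t$ and all $z\in\R^p$,
\[
 \frac{\|X_t(\aP-a^*)\|_2^2}n\lesssim\sigma^2\varrho^2,\qquad
 \Bigl\|\frac{X_t^\top e_t}n\Bigr\|_\infty\le\frac{T^2\lambda}2,\qquad
 \|z\|_2\lesssim\frac{\|X_tz\|_2}{\sqrt n}+\omega\|z\|_1.
\]
The last inequality is Theorem~1 of \citet{raskutti2010}, and it fails for a given
task with probability $O(e^{-cn})$. The Lasso minimizes
$\|y_t-X_t(\aP+\delta)\|_2^2/(2n)+T^2\lambda\|\delta\|_1$. Comparing with
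$\delta_t^*$ shows that $z=\widehat\delta_t-\delta_t^*$ obeys
\[
 \frac{\|X_tz\|_2^2}{4n}+\frac{T^2\lambda}2\|z\|_1
 \le\frac{\|X_t(\aP-a^*)\|_2^2}n+2T^2\lambda\sqrt k\,\|z\|_2
 \lesssim\sigma\varrho(\sigma\varrho+\|z\|_2).
\]
Since $\varrho$ is small, these bounds imply $\|z\|_2\lesssim\sigma\varrho$ and
$\omega\|z\|_1\lesssim\sigma\varrho^2$.

Keeping the $q$ largest entries of a row gives its best $q$-sparse approximation
in both $\ell_1$ and $\ell_2$. This step therefore at most doubles either distance
to $\Delta^*$. The matrix $\Gamma=\Delta^*-\widetilde\Delta$ has at most $2q$
nonzero entries per row, so
\[
 \frac{\|\Gamma\|_F^2}T\lesssim\sigma^2\varrho^2,\qquad
 \frac{\omega\|\Gamma\|_1}T\lesssim\sigma\varrho^2,\qquad
 \|\bar\Gamma\|_2^2\le\frac{2q}{T^2}\|\Gamma\|_F^2\lesssim\frac qT\sigma^2\varrho^2.
\]
Here $\|\Gamma\|_1$ is the entrywise norm and $\bar\Gamma$ is the mean column.

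\paragraph{Step 2: Debias.}
Given the first two parts, the third-part residuals follow the regression model
with coefficient matrix $R=(a^*-\aP)\mathbf1_T^\top+\Gamma$. We have
\[
 \aD-a^*=(\widehat b-\bar R)+\bar\Gamma,\qquad V(R)\le2\|\Gamma\|_1/T.
\]
Theorem~\ref{thm:approx} gives
$\|\widehat b-\bar R\|_2^2\lesssim\sigma^2\{p/(nT)+\varrho^4\}$. Since
$p/(nT)\le1$, part (i) follows.

\paragraph{Step 3: Equal or known covariances.}
In these two cases, $\widehat b-\bar R$ equals, respectively,
\[
 \Bigl(\frac1{nT}\sum_tX_t^\top X_t\Bigr)^{-1}
 \frac1{nT}\sum_tX_t^\top\{X_t(R_t-\bar R)+e_t\},\qquad
 \frac1{nT}\sum_t\{\Sigma_t^{-1}X_t^\top(X_tR_t+e_t)-nR_t\}.
\]
The inverse is bounded with high probability because $nT\ge Cp$. Each vector
average has mean zero, the first because $\sum_t\Sigma(R_t-\bar R)=0$. By
independence and Gaussian fourth moments, its expected squared norm is
$O\{p(\sigma^2+\|R\|_F^2/T)/(nT)\}=O\{\sigma^2p/(nT)\}$. Markov's inequality
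proves part (ii).\qed

\section{LOWER BOUNDS FROM A HIDDEN DIRECTION}

This appendix proves Theorem~\ref{thm:lower}(i), the rest of
Theorem~\ref{thm:fusion}, and Theorem~\ref{thm:lowdeg}. By scaling, we take
$\sigma=1$ from now on.

\subsection{The Construction}

Let $g=\lfloor p/(2k)\rfloor$ and $d=kg$. Condition \eqref{eq:room} and $q\le T/8$
imply $k\le p/4$, so $d\ge p/4$. We use two blocks of predictors $x,z\in\R^d$. Any
remaining predictors are independent standard normal variables with zero
coefficients.

Divide the coordinates of $z$ into $k$ groups of size $g$. For each task
independently, draw a unit vector $s$ with one entry $\pm k^{-1/2}$ in each group,
using uniform positions and signs. A unit vector $v\in\R^d$ is common to all
tasks. For $0\le\rho,\tau\le1/2$, generate an observation as
\begin{equation}\label{eq:planted}
 y\sim N(0,1),\qquad z=\tau ys+\xi,\qquad
 x=\rho(s^\top\xi)v+(I-\rho^2vv^\top)^{1/2}\xi',
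\end{equation}
where $\xi,\xi'\sim N(0,I_d)$ are independent of each other and of $y$. Given $s$
and $v$, the pair $(v^\top x,s^\top z)$ has covariance
$\bigl(\begin{smallmatrix}1&\rho\\ \rho&1+\tau^2\end{smallmatrix}\bigr)$, and its
covariance with $y$ is $(0,\tau)$. All orthogonal directions are independent
noise. Hence Assumption~\ref{ass} holds, with
\begin{equation}\label{eq:coef}
 a^*=-\frac{\rho\tau}{1+\tau^2-\rho^2}\,(v,0),\qquad
 \delta_t^*=\frac{\tau}{1+\tau^2-\rho^2}\,(0,s_t).
\end{equation}
Each coordinate of $z$ has ${\rm Bin}(T,1/g)$ exceptions. By \eqref{eq:room} and
Chernoff's bound, $B^*\in\Theta(k,q)$ with probability at least $1-1/p$.

Let $P_0$ be the law of one task when all its variables are independent and
standard normal. Let $\ell_v$ be the density of one task from \eqref{eq:planted}
relative to $P_0$, averaged over $s$. Put $\chi=s^\top s'$ for independent copies
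$s,s'$. Then $k\chi$ is a sum of $k$ independent variables, each equal to $1$ or
$-1$ with probability $1/(2g)$ apiece and to zero otherwise.

\begin{lemma}\label{lem:kernel}
Let $y\in\R^n$ be the response vector and $\alpha=v^\top v'$. Then
\[
 \E_0(\ell_v\ell_{v'}\mid y)=\Psi_y(\alpha):=
 \E_\chi\Bigl[(1-\rho^2\alpha\chi)^{-n}
 \exp\Bigl\{\frac{\tau^2\|y\|_2^2\chi}{1-\rho^2\alpha\chi}\Bigr\}\Bigr].
\]
\end{lemma}

\begin{proof}
Fix $s$ and one observation, and write $m=\tau y_i$. Let $H_j$ be the monic
Hermite polynomials. By Mehler's formula, the density ratio is
\[
 \sum_{j\ge0}\frac{\rho^j}{j!}H_j(v^\top x)\,H_j(s^\top z-m)\,e^{ms^\top z-m^2/2}.
\]
Differentiating the Hermite generating function $j$ times in $m$ gives
$H_j(u-m)e^{mu-m^2/2}=\sum_lm^lH_{j+l}(u)/l!$. By orthogonality, the inner product
of the ratios for $(v,s)$ and $(v',s')$ is
\[
 \sum_{j,l\ge0}\binom{j+l}l(\rho^2\alpha\chi)^j\frac{(m^2\chi)^l}{l!}
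 =\frac1{1-\rho^2\alpha\chi}\exp\Bigl\{\frac{m^2\chi}{1-\rho^2\alpha\chi}\Bigr\}.
\]
Multiply over observations and average over $s,s'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Here $L\asymp\log p$. Take $\rho^2=\tau^2=\gamma k\log(p)/(8n)\le1/6$. Integrating
Lemma~\ref{lem:kernel} over $y$ gives
\[
 \E_0\ell_v^2=\E\{(1-\rho^2\chi)(1-3\rho^2\chi)\}^{-n/2}
 \le\E e^{4n\rho^2|\chi|}\le\exp(kp^{\gamma/2}/g).
\]
The Kullback--Leibler divergence of the full data from $P_0^{\otimes T}$ is
therefore at most $Tkp^{\gamma/2}/g\le4p^{1-\gamma/2}$. Let $v$ range over $2^d$
unit vectors at mutual distance at least $1/2$. By Fano's inequality, every
estimator misidentifies $v$ with average probability at least $1/2$. By
\eqref{eq:coef}, the corresponding shared vectors are separated by a constant
multiple of $\rho\tau\asymp kL/n$. Discarding the event
$B^*\notin\Theta(k,q)$ costs probability at most $1/p$. This gives the second term.

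For the first term, take $\Delta^*=0$, $\Sigma_t=I$, $\sigma_t=1$ and
$a^*=c\sqrt{p/(nT)}\,(v,0)$. The divergence is $c^2p/2$, and Fano's inequality
applies again for small $c$. The larger of the two bounds is at least half their
sum.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:fusion}}

Take $\rho=1/2$ and $\tau^2=kL/n$, so that $\|a^*\|_2\ge\tau/2$. Given $s_t$, the
vector $z_t=X_t^\top y_t/n$ has mean $\tau(0,s_t)$, whose entries are at most
$\omega$ in magnitude. Bernstein's inequality gives
$\max_t\|z_t\|_\infty\lesssim\omega$ with high probability. Unconditionally the
$z_t$ are independent and centered, so $\E\|\bar z\|_2^2\lesssim(p/n+\tau^2)/T$.

Compare the objective \eqref{eq:fusion} at $\widehat B_{\rm P}$ with its value at
the zero matrix. By \eqref{eq:holder}, for the stated $\lambda$ or any larger one,
\[
 F(\widehat B_{\rm P})^2+\omega V(\widehat B_{\rm P})
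 \lesssim\|\bar z\|_2\,A(\widehat B_{\rm P}).
\]
The argument following \eqref{eq:basic} shows that
$\|\aP\|_2^2\lesssim(p/n+\tau^2)/T$ with probability at least $0.9$. Since
$TkL\ge Cp$ and $T\ge8q\ge C$, this gives $\|\aP\|_2\le\tau/4$. Thus
$\|\aP-a^*\|_2\ge\tau/4$. Averaging over the $s_t$ produces a fixed instance.\qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

Put $r=24/\gamma$, $\kappa=\gamma/(r+4)$ and $\tau^2=\kappa k\log(p)/n$. Under
$\mathbb Q$ take $\rho=0$. Under $\mathbb P$ take $\rho=1/2$, with $v$ uniform on
$\{\pm d^{-1/2}\}^d$. The claims about $a^*$ follow from \eqref{eq:coef}.

Let $U_t$ be all data in task $t$ except its $x$ block, and let $Z_t$ be its $z$
block. Under both laws, $U_t$ has density
\[
 \Lambda_t=\E_s\exp(\tau y_t^\top Z_ts-\tau^2\|y_t\|_2^2/2)
\]
relative to $P_0$. Under $\mathbb Q$, the $x$ blocks are standard Gaussian and
independent of the $U_t$. We prove the bound for all square-integrable $f$ of
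degree at most $D=p^\gamma$ in the $x$ blocks, with arbitrary dependence on the
$U_t$. Note that $k/g\le4k^2/p\le4p^{-2\gamma}$.

\paragraph{Step 1: Choose the event.}
Let $\mathcal E_t=\{\|y_t\|_2^2\le2n,\ \Lambda_t\ge p^{-\gamma/8}\}$ and
$\mathcal E=\bigcap_t\mathcal E_t$. Fix $y_t$ with $\|y_t\|_2^2\le2n$, and put
$u=\tau^2\|y_t\|_2^2/k\le2\kappa\log p$. Under $P_0$, $\Lambda_t$ is a product of
$k$ independent copies of
\[
 G=\frac1g\sum_{l=1}^ge^{-u/2}\cosh(\sqrt u\,\zeta_l),\qquad
 \zeta_l\ \text{independent }N(0,1).
\]
This variable has mean one and variance at most $p^{2\kappa}/g$, and
$G\ge p^{-\kappa}$. Taylor's formula at one gives
$\E G^{-r}\le1+r^2p^{\kappa(r+4)}/g=1+r^2p^\gamma/g$. Hence
$\E_0(\Lambda_t^{-r}\mid y_t)\le2$ for large $p$, and
$P_0(\Lambda_t<p^{-\gamma/8}\mid y_t)\le2p^{-3}$. The density $\Lambda_t$ is below
one on this event, so $\mathbb Q(\mathcal E_t^c)\le2p^{-3}+e^{-cn}$. A union bound
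over $T\le p^{3/2}$ tasks gives $\mathbb P(\mathcal E)=\mathbb Q(\mathcal E)\ge1-1/p$.

\paragraph{Step 2: Project the likelihood ratio.}
Given $\mathcal E$, the likelihood ratio is $\E_v\prod_t(\ell_v/\Lambda_t)$, where
each factor is evaluated on its own task. For fixed $U_t$, let $\ell_{v,j}$ be the
Hermite component of $\ell_v$ of degree $j$ in the $x$ block. The function
$\ell_v$ depends on this block only through its product with $v$. Integrating over
the block therefore gives
\[
 \E_0(\ell_{v,j}\ell_{v',j}\mid U_t)=\alpha^jc_j(U_t),\qquad
 c_j\ge0,\qquad c_0=\Lambda_t^2.
\]
By Lemma~\ref{lem:kernel}, $\sum_j\alpha^j\E_0(c_j\mid y)=\Psi_y(\alpha)$. Let
$\bar c_j=\E_{\mathbb Q}(c_j/\Lambda_t^2\mid\mathcal E_t)$. Then $\bar c_0=1$ and
\[
 \bar c_j\le2p^{\gamma/8}\E_0\bigl(c_j\mathbf1\{\|y\|_2^2\le2n\}\bigr).
\]

Let $S$ be the squared norm of the projection of the likelihood ratio onto degree
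at most $D$. It is obtained by keeping the powers up to $D$ in
$(\sum_j\bar c_j\alpha^j)^T$ and averaging over $\alpha=v^\top v'$. For $j\le D$ we
have $0\le\E\alpha^j\le(j/d)^{j/2}\le\alpha_0^j$, where $\alpha_0=\sqrt{D/d}$. All
coefficients are nonnegative, so
\begin{equation}\label{eq:S}
 S\le\Bigl[1+2p^{\gamma/8}\sup_{\|y\|_2^2\le2n}\{\Psi_y(\alpha_0)-\Psi_y(0)\}\Bigr]^T.
\end{equation}

\paragraph{Step 3: Bound the contribution of one task.}
Put $M=\tau^2\|y\|_2^2=ku\le n$. By \eqref{eq:window}, $n\alpha_0\le1$ for large
$p$. Expanding the integrand in Lemma~\ref{lem:kernel} gives
\[
 \Psi_y(\alpha_0)-\Psi_y(0)\le n\alpha_0\E\{e^{M\chi}(\chi/4+C'\chi^2)\}
 \lesssim n\alpha_0(1+M)\,\E(\chi^2e^{M\chi}).
\]
The second step uses the symmetry of $\chi$ and
$\chi\sinh(M\chi)\le M\chi^2\cosh(M\chi)$. Differentiate
$\E e^{uk\chi}=\{1+(\cosh u-1)/g\}^k$ twice in $u$. Since
$k\cosh(u)/g\le1$, this yields
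$\E(\chi^2e^{M\chi})\lesssim\cosh(u)/(kg)\le p^{2\kappa}/d$. Substituting into
\eqref{eq:S}, and using $\kappa\le\gamma/48$,
\[
 \log S\lesssim Tnk\,p^{-3/2+5\gamma/8+2\kappa}\log p\lesssim p^{-\gamma/4}.
\]
By Cauchy--Schwarz, the difference of the two conditional means of $f$ is at most
$\{(S-1)\operatorname{Var}_{\mathbb Q}(f\mid\mathcal E)\}^{1/2}$.\qed

\section{PROOF OF THE LOWER BOUND FOR MANY TASKS}

We prove Theorem~\ref{thm:lower}(ii). The term $p/(nT)$ was obtained above without
any restriction on $T$. For each other term we construct two priors with different
shared vectors. Each will give mass $1-o(1)$ to the set of instances, and their data
laws will be within $1/10$ in total variation. Le Cam's two-point argument then
gives the claim.

We obtain the priors by duality with polynomial approximation, following
\citet{lepski1999}. Let $D=\lceil C_1\log p\rceil$, with $C_1$ large enough that
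$pT2^{-D}\le1/p$, and let $\varphi$ denote the standard Gaussian density.

\begin{lemma}\label{lem:moments}
Let $\nu,\nu'$ be measures on a Euclidean unit ball, with mass in $[1,2]$ and equal
moments up to degree $D$. Then
$\int\varphi(w)\,|\int e^{w^\top x}(\nu-\nu')(dx)|\,dw\lesssim2^{-D}$.
\end{lemma}

\begin{proof}
Taylor terms up to degree $D$ cancel. The remainder is at most
$2^{-D}e^{2|w^\top x|}$, and $e^{2|w^\top x|}$ has bounded Gaussian expectation.
\end{proof}

Both functions $\varphi(w)\int e^{w^\top x}\nu(dx)$ and
$\varphi(w)\int e^{w^\top x}\nu'(dx)$ have integral at least one. The lemma therefore
also bounds their distance after normalization.

\subsection{The Term $qk/(nT)$}

This is a null-estimation bound of the kind studied by \citet{carpentier2021}. We may
assume $q/T\ge k/n$, since otherwise $k^2/n^2$ is larger. Let $\vartheta=cq/(TD)$. By
Bernstein's polynomial inequality, the functional
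$P\mapsto P(\vartheta)-P(-\vartheta)$ has norm $O(D\vartheta)$ on polynomials of degree
at most $D$, with the supremum norm on $[-1,1]$. By the Hahn--Banach and Riesz theorems,
it is represented by a signed measure $\eta_+-\eta_-$ of that total variation.

Let $\nu_\pm$ be $\eta_\mp$ plus a unit mass at $\pm\vartheta$. These measures have equal
moments up to degree $D$. Draw independent $x_{jt}$ from the law proportional to
$e^{x^2/2}\nu_\pm(dx)$, for $j\le d'=\lfloor kT/q\rfloor\le n$. Set
$B^*_{jt}=x_{jt}/(3\sqrt n)$, with the other rows zero, $\Sigma_t=I$ and $\sigma_t=1$.
For small $c$, an entry is exceptional with probability at most $q/(2T)$. Since
$k,q\ge C\log p$, Chernoff's bound gives $B^*\in\Theta(k,q)$ with probability $1-o(1)$.

By Lemma~\ref{lem:moments}, the two laws of the array $w_{jt}=x_{jt}+N(0,1)$ are within
$O(1/p)$. Let $X_t'$ hold the first $d'$ columns of $X_t$. Except with probability
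$Te^{-n/2}$, all $\|X_t'\|_{\rm op}\le3\sqrt n$. We can then generate $y_t$ as
$X_t'w_t/(3\sqrt n)+N(0,I-X_t'X_t'^\top/(9n))$. The data laws are thus within $o(1)$. The
squared distance between the shared vectors is $4d'\vartheta^2/(9n)\asymp qk/(nTD^2)$.

\subsection{The Term $k^2/n^2$}

Correlations through a few intermediate directions can be estimated by higher-order
statistics, as in \citet{kong2018}. We therefore hide the signal at the end of a long
chain. Fix an integer $m$ with $\gamma m/2>1+1/\gamma$, and put
\[
 N=\lfloor(p-1)/m\rfloor,\qquad \varepsilon=N^{-1/2},\qquad
 b=\frac1{100\sqrt n},\qquad \theta=\frac{ck}{nD^2}.
\]
For large $p$ we have $\varepsilon\le b/4$, and $\theta$ is as small as needed. We construct
a prior for one task under which the first coefficient is $\theta$ and at most $k$ others are
nonzero. We show that changing $y$ to $-y$ changes its data law by at most $1/(10T)$. Using
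this prior and its reflection independently across tasks gives shared vectors
$(\pm\theta,0,\ldots,0)$ and completes the proof.

\paragraph{Step 1: Match moments of the loadings.}
Let $d_0=0$, $d_1=\theta$ and $d_{i+1}=-3d_i-d_{i-1}$. Then $|d_i|\lesssim\theta$ for
$i\le m$. For $\phi\in\R^3$ and $1\le i\le m$, put
$S_i\phi=(\phi_1,\phi_2,\phi_3+d_{i-1}\phi_1+d_i\phi_2)$. We also write $S_i$ for the induced
map on measures. Let $\pi$ be uniform on $\pm(\varepsilon,\varepsilon,0)$, and let
\[
 \mathcal K=\{\phi\in[-b,b]^3:\min(|\phi_1|,|\phi_2|)\le\varepsilon\}.
\]
Suppose $P$ has degree at most $D$ and $|P|\le1$ on $\mathcal K$. Fixing $\phi_1$ or $\phi_2$
in $[-\varepsilon,\varepsilon]$ leaves a full square $[-b,b]^2$ inside $\mathcal K$. Two
applications of Bernstein's polynomial inequality on these squares give
$|\partial_j\partial_3P|\lesssim D^2/b^2$ on $[-\varepsilon,\varepsilon]^3$, for $j=1,2,3$.
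Consequently,
\[
 \Bigl|\int P\,d(S_i\pi-\pi)\Bigr|
 =\frac12\Bigl|\int_0^{(d_{i-1}+d_i)\varepsilon}
 \{\partial_3P(\varepsilon,\varepsilon,t)-\partial_3P(-\varepsilon,-\varepsilon,-t)\}\,dt\Bigr|
 \lesssim\frac{\theta\varepsilon^2D^2}{b^2}\lesssim\frac{ck}N.
\]
So there is a signed measure $\eta_i$ on $\mathcal K$, of total variation $O(ck/N)$, with the
same moments as $S_i\pi-\pi$ up to degree $D$. Let $\bar\eta_i$ be the sum of the images of
$|\eta_i|$ under the four maps $\phi\mapsto(\pm(\phi_1,\phi_2),\pm\phi_3)$. Define the positive
measures
\[
 \nu_i=\pi+S_i^{-1}(\bar\eta_i-\eta_i),\qquad \nu_i^0=\pi+\bar\eta_i.
\]
Then $S_i\nu_i$ and $\nu_i^0$ have equal moments up to degree $D$. For either measure, call a
draw \emph{marked} if it comes from the second summand.

\paragraph{Step 2: Define the task.}
Let $u_0,\ldots,u_m,y$ and $W_{il}$ be vectors in $\R^n$, where $1\le i\le m$ and
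$1\le l\le N$. The observed predictors are $u_0$ and the $W_{il}$, padded with independent
noise columns. The vectors $u_1,\ldots,u_m$ are latent. With
$F_i=[u_{i-1},u_i,y]\in\R^{n\times3}$, let $\mathsf M$ be the measure
\begin{equation}\label{eq:gibbs}
 \exp\Bigl\{-\frac12\sum_{i=0}^m\|u_i\|_2^2-\frac12\sum_{i=1}^m\|u_{i-1}+u_i\|_2^2
 -\frac12\|y\|_2^2+\theta u_0^\top y\Bigr\}
 \prod_{i,l}\varphi(W_{il})e^{W_{il}^\top F_i\phi_{il}}\nu_i(d\phi_{il}),
\end{equation}
with Lebesgue measure on $(u,y,W)$. Let $\mathcal G$ be the event that at most $k$ loadings
$\phi_{il}$ are marked. Our task has law $\mathsf M(\cdot\mid\mathcal G)$, the normalized
restriction to $\mathcal G$.

Fix loadings in $\mathcal G$. Integrating out $W_{il}$ gives the factor
$\exp(\|F_i\phi_{il}\|_2^2/2)$. The unmarked factors cancel each term of the second sum in
\eqref{eq:gibbs} up to a fraction $k/N$. The marked loadings have total squared norm at most
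$4kb^2$. Thus the rows of $(u,y)$ are independent Gaussian vectors whose precision matrix is
within $1/10$ of the identity.

Given a row $f$ of $(u,y)$, the corresponding row of $W$ is $\Phi f+N(0,I)$, where
$\|\Phi\|_{\rm op}^2\le5$. The map $(f,\xi)\mapsto(f,\Phi f+\xi)$ has squared singular values in
$[1/7,7]$. The predictor covariance therefore has eigenvalues in $[1/10,10]$. Reading off the
conditional law of $y$ from \eqref{eq:gibbs} gives
\[
 y=\theta u_0+\sum_{i,l}\phi_{il,3}W_{il}+N(0,I_n),
\]
and $\phi_{il,3}=0$ for unmarked loadings. By exchangeability, a given predictor is marked with
probability at most $k/N$. By \eqref{eq:room}, $T$ independent tasks form an instance with
probability $1-o(1)$.

\paragraph{Step 3: Move the signal to the end of the chain.}
Substitute $u_i=\tilde u_i+d_iy$. This leaves $u_0$ unchanged. It replaces $F_i\phi$ by
$\tilde F_iS_i\phi$, where $\tilde F_i=[\tilde u_{i-1},\tilde u_i,y]$. By the recursion for $d_i$,
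the expression in braces in \eqref{eq:gibbs} becomes
\[
 -\frac12\sum_{i=0}^m\|\tilde u_i\|_2^2-\frac12\sum_{i=1}^m\|\tilde u_{i-1}+\tilde u_i\|_2^2
 -\frac\varsigma2\|y\|_2^2+\theta'\tilde u_m^\top y,
\]
with $\varsigma\ge1$ and $\theta'=-(2d_m+d_{m-1})$.

Let $\mathcal B$ be the event that $y$ and all $\tilde u_i$ have norm at most $2\sqrt n$. By
Step~2, $\mathsf M(\mathcal B^c\mid\mathcal G)\lesssim e^{-c'n}$. Given $(\tilde u,y)$ in
$\mathcal B$, the loadings are independent, with laws tilted by
$\exp(\|\tilde F_iS_i\phi\|_2^2/2)$, and $\|\tilde F_iS_i\phi\|_2\le1$. For small $c$ the expected
number of marks is at most $k/2$. Hence $\mathsf M(\mathcal G^c\mid\mathcal B)\le e^{-k/6}$. We may
thus replace $\mathsf M(\cdot\mid\mathcal G)$ by $\mathsf M(\cdot\mid\mathcal B)$ at a cost of
$O(e^{-c'k})$ in total variation.

Now replace each measure $S_i\nu_i$ by $\nu_i^0$, and call the normalized law on $\mathcal B$
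$\mathsf M^0$. For fixed $(\tilde u,y)$, apply Lemma~\ref{lem:moments} to the images of these
measures under $\tilde F_i$, in each of the at most $p$ factors. The law of $(\tilde u,y,W)$ changes
by $O(p2^{-D})$.

\paragraph{Step 4: Show that the links are weak.}
Under $\mathsf M^0$, let $\mathcal I$ reveal $W$, the marks, each pair $(\phi_1,\phi_2)$ up to a
common sign, and each $|\phi_3|$. Sum over the hidden signs. Given $\mathcal I$, the vector
$(\tilde u,y)$ has density proportional to $e^{-U}$ on $\mathcal B$, where
\begin{align*}
 U={}&\frac12\sum_{i=0}^m\|\tilde u_i\|_2^2+\frac\varsigma2\|y\|_2^2-\theta'\tilde u_m^\top y
 +\sum_{i=1}^mU_i(\tilde u_{i-1}+\tilde u_i)\\
 &-\sum_{(i,l)\text{ marked}}\bigl[\log\cosh\{W_{il}^\top(\phi_{il,1}\tilde u_{i-1}
 +\phi_{il,2}\tilde u_i)\}+\log\cosh(\phi_{il,3}W_{il}^\top y)\bigr],\\
 U_i(f)={}&\frac12\|f\|_2^2-\sum_{l\text{ unmarked}}\log\cosh(\varepsilon W_{il}^\top f).
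\end{align*}
This law is symmetric under a global change of sign, and $\tilde u_0,\ldots,\tilde u_m,y$ form a
Markov chain.

Given $(\tilde u,y,\phi)$, the matrix $W$ is a fixed mean plus standard Gaussian noise. The unmarked
part of the mean in one block has operator norm at most $4\sqrt n$, and each marked mean column has
norm at most one. Gaussian singular-value bounds show that the following $\mathcal I$-measurable
event has probability $1-O(e^{-c'k})$:
\begin{itemize}
\item at most $k$ columns are marked, and they form a matrix of operator norm at most $4\sqrt n$;
\item $\|N^{-1}\sum_{l\text{ unmarked}}W_{il}W_{il}^\top-I\|_{\rm op}\lesssim\sqrt{n/N}$ for every $i$;
\item any $n$ unmarked columns in a block have squared operator norm $O(n\log p)$.
\end{itemize}
The last item uses a union bound over at most $p^n$ sets. Work on this event. With sums over
unmarked columns,
\[
 \nabla^2U_i(f)=I-\frac1N\sum_lW_{il}W_{il}^\top+\frac1N\sum_lt_lW_{il}W_{il}^\top,\qquad
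 t_l=\tanh^2(\varepsilon W_{il}^\top f).
\]
For $\|f\|_2\le4\sqrt n$ we have $0\le t_l\le1$ and $\sum_lt_l\le2\|f\|_2^2\le32n$. So $(t_l/32)$ is
a convex combination of indicators of sets of size at most $n$. This gives
$\|\nabla^2U_i\|_{\rm op}\lesssim\sqrt{n/N}+n\log(p)/N\lesssim p^{-\gamma/2}$.

The marked terms have a Hessian of norm at most $32nb^2<1/100$. Their mixed derivative in
$(\tilde u_{i-1},\tilde u_i)$ has norm at most $16nb\varepsilon\le\sqrt{n/N}$, by the definition of
$\mathcal K$. Hence, on $\mathcal B$ and for large $p$,
\[
 \nabla^2U\succeq I/2,\qquad
 \|\nabla_{\tilde u_{i-1}}\nabla_{\tilde u_i}U\|_{\rm op}\le\zeta:=C'p^{-\gamma/2}.
\]

\paragraph{Step 5: Contract along the chain.}
Keep $\mathcal I$ fixed. A density $e^{-U}$ on a convex set with $\nabla^2U\succeq I/2$ satisfies
$\operatorname{Var}\psi\le2\E\|\nabla\psi\|_2^2$ \citep{brascamp1976}. This applies to the law of
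$(\tilde u_i,\ldots,\tilde u_m,y)$ given the earlier variables. The derivative of
$\E\{\psi(\tilde u_i)\mid\tilde u_{i-1}\}$ in a unit direction $v$ is minus the covariance, under that
law, of $\psi(\tilde u_i)$ and $v^\top\nabla_{\tilde u_{i-1}}U$. The latter is a $\zeta$-Lipschitz
function of $\tilde u_i$. Each backward step along the chain therefore multiplies Lipschitz constants
by at most $2\zeta$.

If $|\psi|\le1$, the same calculation shows that $\E\{\psi(y)\mid\tilde u_m\}$ has Lipschitz constant
at most $\sqrt2|\theta'|\le1$. Thus $\E\{\psi(y)\mid u_0\}$ is $(2\zeta)^m$-Lipschitz. By the sign
symmetry, its value at $-u_0$ is $\E\{\psi(-y)\mid u_0\}$. The conditional laws of $y$ and $-y$ are
therefore within $2\sqrt n(2\zeta)^m$ in total variation.

Collecting the errors, the laws of $(u_0,W,y)$ and $(u_0,W,-y)$ under
$\mathsf M(\cdot\mid\mathcal G)$ differ by
\[
 O\bigl(e^{-c'k}+p2^{-D}+p^{1/2-\gamma m/2}\bigr).
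\]
This is at most $1/(10T)$ by the choices of $m$ and $D$ and the condition $k\ge C\log p$. The
resulting lower bound is $\theta^2\asymp k^2/(n^2\log^4p)$.\qed

\end{document}
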